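# ESTIMATING THE VARIANCE OF A NORMAL MIXTURE WITH KNOWN SUPPORT

Claude

*Autonomous unpublished manuscript*

In a normal mean mixture, a limit point in the support of the mixing distribution rules out $\sqrt n$ estimation of the variance, even when the support is known. We ask what rate a known support does allow, with the variance in $[1,2]$ and the mixing weights unrestricted. For every compact support in $[-1,1]$, a geometric index determines the logarithm of the required sample size $n$ within a factor of order $(\log\log n)^5$. For porous sets and power sequences it does so within a constant factor. The minimax rate is $(\log\log n/\log n)^{2/d}$ for a self-similar Cantor set of dimension $d<1$, and $(\log\log n/\log n)^{2a+1}$ for the sequence $j^{-a}$. Among all closed supports, bounded or not, the $\sqrt n$ rate is attainable exactly when three support points cannot be arbitrarily close together. Supports with a limit point can come arbitrarily near that rate.

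*Key words and phrases.* Semiparametric mixture, structural parameter, minimax rate, porous set, heat equation.

**1. Introduction.** This paper studies how the geometry of a known support governs the estimation of the variance in a normal mean mixture. Ishwaran [(1999), Theorem 3] proved that the variance cannot be estimated at a $\sqrt n$ rate when the mixing distribution has a countable support with a limit point, and that knowing the support does not remove the obstruction. The theorem does not say what rate replaces $\sqrt n$, or whether $\sqrt n$ returns when there is no limit point. We take up both questions.

Let $S\subseteq\mathbb R$ be a known nonempty closed set. We observe an independent sample from

$$P_{\theta,G}=G*N(0,\theta),\qquad 1\le\theta\le2,\quad G(S)=1, \tag{1}$$

where $\theta$ and $G$ are unknown. Let $n_S(\tau)$ be the least sample size for which some estimator satisfies $P(|\hat\theta-\theta|\ge\tau)\le1/4$ throughout (1). The minimax rate is

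$$\rho_n(S)=\inf\{\tau:n_S(\tau)\le n\}.$$

For countable $S$, nothing changes if $G$ must charge every point of $S$, as in Ishwaran's formulation, because such distributions are dense in total variation. The following consequences of our results show the range of possible behavior.

EXAMPLE (Cantor sets). Form $S$ from $[0,1]$ by repeatedly deleting a fixed middle proportion of each interval, and let $d\in(0,1)$ be its dimension. Then

$$\rho_n(S)\asymp\left(\frac{\log\log n}{\log n}\right)^{2/d}. \tag{2}$$

The exponent tends to 2 as $d\to1$, although the exponent for an interval is 1.

EXAMPLE (Power sequences). If $S=\{0\}\cup\{j^{-a}:j\ge1\}$ with $a>0$, then

$$\rho_n(S)\asymp\left(\frac{\log\log n}{\log n}\right)^{2a+1}. \tag{3}$$

The sequence $1/j$ has exponent 3, while the middle-thirds Cantor set has exponent about $3.17$. The countable support is the harder of the two.

EXAMPLE (Lacunary sequences). If $S$ consists of 0 and the points $2^{-j}$, then $\log(1/\rho_n)\asymp\sqrt{\log n}$. With the points $2^{-2^j}$ instead, $\log(1/\rho_n)\asymp\log n$. A limit point is therefore compatible with a polynomial rate.

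EXAMPLE (No limit point). The $\sqrt n$ rate is attainable for $S=\mathbb Z\cup\sqrt2\,\mathbb Z$, but not for $S=\mathbb Z\cup\sqrt2\,\mathbb Z\cup\sqrt3\,\mathbb Z$.

1.1. *Earlier work.* The closest result is due to Kotekal (2024), who found the sharp rate $\log\log n/\log n$ for bounded means, using cumulants and moment matching. This corresponds to the case where $S$ is an interval. Logarithmic rates for the noise level in semiparametric deconvolution go back to Matias (2002) and Butucea and Matias (2005). Schwarz and Van Bellegem (2010) used gaps in the support to obtain identification and consistency.

Faster rates are known under other constraints. Wu and Yang (2020) obtained $n^{-1/(2k)}$ for $k$ atoms at unknown locations, and H. Nguyen, Le, Rinaldo and Ho (2026) determined the effect of separation between the atoms. T. Nguyen, Le, Bariletto and Ho (2026) obtained the near-polynomial rate $\exp(-c\log n/\log\log n)$ when $G$ has an isolated atom in a known window. Model (1) neither bounds the number of atoms nor guarantees mass at any point.

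Our proofs use some familiar devices. Lindsay (1989) estimated the variance from the positivity of deconvolved moment matrices. Duality with polynomials is a standard source of minimax lower bounds [Lepski, Nemirovski and Spokoiny (1999)]. We also use products of kernels at different scales, in the manner of Ingham (1934), and the minimum distance method of Wolfowitz (1957). The new steps are Lemmas 1 and 2, which connect polynomial tests with the geometry of an arbitrary compact set.

Section 2 contains the main result, Theorem 3, and Section 3 derives the rates in the first three examples. Section 4 characterizes the $\sqrt n$ rate. We treat only the normal family, and we do not determine the best logarithmic factor in the general upper bound of Theorem 3.

**2. Blocks and sample size.** In this section $S\subseteq[-1,1]$ is compact and $0<\tau\le1/100$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

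For an integer $k\ge1$, a *$k$-block* of $S$ is a closed interval of length $\sqrt{k\tau}$ each of whose $k$ equal closed subintervals meets $S$. Define

$$N_\tau(S)=\max\{Jk:\ S\text{ has }J\text{ pairwise disjoint }k\text{-blocks}\},$$

where the maximum is over both $J$ and $k$. With $k=1$ this counts, up to a constant factor, the intervals of length $\sqrt\tau$ needed to cover $S$. All blocks lie in $[-2,2]$, so $J\sqrt{k\tau}\le4$ and $1\le N_\tau(S)\le16/\tau$. Our index is

$$\Lambda_\tau(S)=N_\tau(S)\log N_\tau(S)+\sup_{y\in S}\int_{\sqrt\tau}^1N_\tau\big(S\cap[y-s,y+s]\big)\,\frac{ds}{s}. \tag{4}$$

Note that $\Lambda_\tau(S)\ge\frac12\log(1/\tau)$.

The motivation for blocks comes from quadrature. The $k$-point Gauss rule for $N(0,\tau)$ has range of order $\sqrt{k\tau}$ and typical spacing of order $\sqrt{\tau/k}$. On a $k$-block, then, one expects to imitate a variance increase of $\tau$ in about $k$ moments. With $J$ blocks one hopes for about $Jk$ moments.

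The first lemma makes this precise in dual form. With $Z$ standard normal, write $H_tu(y)=Eu(y+\sqrt t\,Z)$. For polynomials and entire functions of exponential type we also allow $t<0$, with $\sqrt t$ imaginary. Then $H_sH_t=H_{s+t}$ and

$$\int H_{-s}u\,dP_{\theta,G}=\int H_{\theta-s}u\,dG. \tag{5}$$

LEMMA 1. *Let $u$ be a real polynomial such that $u>0$ and $H_{2\tau}u<0$ on $S$. For every $y\in S$ and $s\ge\sqrt\tau$,*

$$\sum_{z}\min\Big(1,\frac{s}{|z-y|}\Big)\ge cN_\tau\big(S\cap[y-s,y+s]\big), \tag{6}$$

*where the sum runs over the complex zeros of $u$, with multiplicity. In particular, $\deg u\ge cN_\tau(S)$.*

For the upper bound we cover $S$ by finitely many *cells* $I_j=[c_j-r_j,c_j+r_j]$, each meeting $S$, with $c_j,r_j\in\sqrt\tau\,\mathbb Z$ and $r_j>0$. Cells may overlap. Put

$$k_j=\frac{r_j^2}{\tau},\qquad M=\sum_jk_j,\qquad B=\sup_{x\in\mathbb R}\sum_j\frac{r_j^2}{r_j^2+(x-c_j)^2}\ge1.$$

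We require that every point of a cell have a gap of $S$ within reach. Here $C_0$ is a large absolute constant, fixed in the Appendix.

CONDITION C1. For each $j$ and $x\in I_j$ there are $x'$ and $g$, with $0<g\le D=|x'-x|$, such that:

(i) $\operatorname{dist}(x',S)\ge g$.

(ii) $x+4(x'-x)\in I_j$.

(iii) $D\log(eD/g)+\tau/g\le r_j/(C_0B)$.

LEMMA 2. *If a cover satisfies condition* C1, *then $\log n_S(\tau)\le CW$, where*

$$W=M\log M+\log\frac1\tau+\sup_{y\in S}\sum_jk_j\log^+\frac1{r_j+|y-c_j|}.$$

Both lemmas are proved in the Appendix. To state the main theorem, call $S$ *$p$-porous* if every interval of length $\ell\le1$ contains an open interval of length $p\ell$ that misses $S$.

THEOREM 3. *There are absolute constants $c,C,\tau_0>0$ such that, for every nonempty compact $S\subseteq[-1,1]$ and $\tau\le\tau_0$,*

$$c\Lambda_\tau(S)\le\log n_S(\tau)\le C\Lambda_\tau(S)\log^5\big(2+N_\tau(S)\big). \tag{7}$$

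*If $S$ is $p$-porous, then $\log n_S(\tau)\le C(p)\Lambda_\tau(S)$.*

The lower bound gives $N_\tau(S)\le C\log n_S(\tau)$. Hence the two sides of (7) differ by a factor of at most $C(\log\log n_S(\tau))^5$.

PROOF. Write $N=N_\tau(S)$ and $L=\log(2+N)$.

*Upper bound.* Call a $16^i$-block a block of level $i$. Such blocks exist only when $16^i\le N$, so there are at most $CL$ levels. Let $A\ge16$ be an integer and $R_i=A4^i\sqrt\tau$. A *candidate* of level $i$ is an interval of radius $R_i$, centered in $R_i\mathbb Z$, whose closed middle half meets a block of level $i$. That block lies in the interior of the candidate. The candidates of level 0 cover $S$.

Discard each candidate of level $i$ that meets a block of level $i+1$. It is contained in a candidate of level $i+1$, because $R_{i+1}/2+2R_i=R_{i+1}$. The remaining candidates therefore cover $S$, and they are our cells. Each level contributes at most 4 to $B$, so $B\le CL$.

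Let $x$ lie in a cell of level $i$. The interval of length $\ell=4^{i+1}\sqrt\tau$ running from $x$ toward the center of the cell is not a block of level $i+1$. Thus it contains an interval of length $\tau/\ell$ that misses $S$. Let $x'$ be the midpoint of the latter and $g=\tau/(2\ell)$. Then (i) and (ii) hold, and the left side of (iii) is at most $CL4^i\sqrt\tau$. Condition C1 follows for an $A$ of order $L^2$.

The cells of one level split into two families with disjoint interiors, and each cell has a block of that level in its interior. Since $k_j=A^216^i$ at level $i$,

$$\sum_{j:\,I_j\subseteq[y-s,y+s]}k_j\le CA^2L\,N_\tau\big(S\cap[y-s,y+s]\big). \tag{8}$$

Taking $s$ large gives $M\le CL^5N$. The left side of (8) vanishes for $s<\sqrt\tau$, and its integral against $ds/s$ over $(0,1)$ is the sum appearing in $W$. Hence $W\le CL^5\Lambda_\tau(S)$, and Lemma 2 applies.

If $S$ is $p$-porous, take the cells to be all the candidates of level 0. Then $B\le4$. The interval of length $\sqrt\tau$ running from $x$ toward the center supplies an $x'$ with $g=p\sqrt\tau/2$. Condition C1 now holds with $A$ depending only on $p$, and (8) holds without the factor $L$. Thus $W\le C(p)\Lambda_\tau(S)$.

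*Lower bound.* Let $n=n_S(\tau)$. For any $G,G'$ on $S$, the estimator distinguishes $P_{1,G}^n$ from $P_{1+2\tau,G'}^n$ with both error probabilities at most $1/4$. The one-observation densities are therefore at least $1/n$ apart in $L^1$. Their differences form a convex set, so the Hahn–Banach theorem gives a function $\phi$, with $|\phi|\le1$, such that

$$\inf_SH_1\phi-\sup_SH_{1+2\tau}\phi\ge1/n.$$

Subtract a suitable constant in $[-1,1]$ from $H_1\phi$. This gives an entire function $U$ with

$$U\ge\frac1{2n}\ \text{ and }\ H_{2\tau}U\le-\frac1{2n}\ \text{ on }S,\qquad |U(\zeta)|\le2e^{|\zeta|^2/2}.$$

By Cauchy's estimate, the $j$th Taylor coefficient of $U$ is at most $2(e/j)^{j/2}$ in modulus. Also $E|y+\sqrt{2\tau}Z|^j\le(1+\sqrt{2\tau j})^j$ for $|y|\le1$. If $u_m$ is the Taylor polynomial of order $m$, it follows that $|U-u_m|$ and $|H_{2\tau}(U-u_m)|$ are bounded on $S$ by

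$$\varepsilon_m=2\sum_{j>m}\big(\sqrt{e/j}+\sqrt{2e\tau}\big)^j.$$

Lemma 1 applies to $u_m$ whenever $\varepsilon_m\le1/(4n)$.

First let $m$ be the largest integer less than $cN$, with $c$ from Lemma 1. The degree bound forces $\varepsilon_m>1/(4n)$. Since $\tau\le16/N$, we also have $\varepsilon_m\le4(C/N)^{cN/2}$ for large $N$. Consequently $N\log N\le C\log(2n)$, an inequality that is trivial for bounded $N$.

Next, $\varepsilon_m\le2^{1-m}$ for $m\ge44$, so we can choose $m\le C\log(2n)$ with $\varepsilon_m\le1/(4n)$. Then $u_m(y)\ge1/(4n)$ for $y\in S$, while $|u_m(\zeta)|\le C$ for $|\zeta|\le2$. Jensen's formula on the unit disc about $y$ shows that the zeros of $u_m$ satisfy

$$\sum_z\log^+\frac1{|z-y|}\le\log(Cn).$$

Integrate (6) against $ds/s$, using $\int_0^1\min(1,s/d)\,ds/s\le1+\log^+(1/d)$. This bounds the second term of (4) by $C\log(2n)$.

We have shown that $\Lambda_\tau(S)\le C\log(2n)$. For small $\tau_0$ this forces $n\ge2$, and the lower bound follows. □

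**3. Examples of minimax rates.** Constants in this section may depend on $S$. We use repeatedly that $\log n_S(\tau)\asymp\tau^{-\beta}\log(1/\tau)$, with $\beta>0$, implies $\rho_n(S)\asymp(\log\log n/\log n)^{1/\beta}$.

A $p$-porous set has no $k$-blocks with $k>4/p^2$. For such a set and its subsets, $N_\tau$ is therefore comparable to the covering number at scale $\sqrt\tau$.

EXAMPLE (Cantor sets). These sets are porous, with $N_\tau\asymp\tau^{-d/2}$. Hence $\Lambda_\tau\asymp\tau^{-d/2}\log(1/\tau)$, and Theorem 3 gives (2).

EXAMPLE (Lacunary sequences). Let $S=\{0,y_1,y_2,\dots\}$, where $y_1\le1$ and $0<y_{j+1}\le y_j/2$. This set is porous. The covering number of $S\cap[0,s]$ is of order $1+\#\{j:\sqrt\tau<y_j\le s\}$, and an interval of radius $s$ contains at most two points of $S$ exceeding $s$. Therefore

$$\log n_S(\tau)\asymp\log\frac1\tau+\sum_{y_j>\sqrt\tau}\log\frac1{y_j}.$$

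The term $N_\tau\log N_\tau$ has been absorbed, because the right side is at least $cN_\tau^2$. The right side is of order $\log^2(1/\tau)$ for $y_j=2^{-j}$, and of order $\log(1/\tau)$ for $y_j=2^{-2^j}$. These are the rates announced in Section 1.

EXAMPLE (Power sequences). The set $S=\{0\}\cup\{j^{-a}\}$ is not porous, so we apply Lemma 2 directly. Put

$$K=\tau^{-1/(2a+1)},\qquad b=K^{-a}=\sqrt{K\tau},\qquad h(x)=x^{1+1/a}.$$

The spacing of $S$ near $x\in(0,1]$ is of order $h(x)$, and $h(b)=\sqrt{\tau/K}=\tau/b$. It follows that $[0,\sqrt{k\tau}]$ is a $k$-block for $k=\lfloor cK\rfloor$ and small $\tau$. Theorem 3 gives $\log n_S(\tau)\ge c\Lambda_\tau(S)\ge cK\log(1/\tau)$.

For the upper bound, let $A$ be large. The constants below do not depend on $A$. Take $I_0$ with center 0 and radius $\sqrt\tau\lceil Ab/\sqrt\tau\rceil$. Lay adjacent cells to its right, giving the cell with left endpoint $x_j$ the radius

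$$r_j=\sqrt\tau\,\big\lceil A\big(1+\sqrt\tau/h(x_j)\big)\big\rceil,$$

and keep those that meet $S$. Since $r_j\le4Ab\le4x_j$, we have $I_j\subseteq[x_j,9x_j]$ for $j\ge1$.

The cells with $h(x_j)\le\sqrt\tau$ satisfy

$$\sum r_j^2\le CA\tau\int_b^\infty\frac{dx}{h(x)}\le CA\tau K.$$

Every other cell with $j\ge1$ has $r_j\le4A\sqrt\tau$ and contains a point $i^{-a}$ with $i\le K$. There are at most $2K$ of these. Altogether $\sum_{j\ge0}r_j^2\le CA^2b^2$, that is, $M\le CA^2K$.

To bound $B$, fix $x$. The cells with $j\ge1$ and $x/2\le c_j\le2x$ have comparable radii and disjoint interiors, so they contribute at most $C$. The other cells with $j\ge1$ have $|x-c_j|\ge Ab/2$, and contribute at most $4\sum r_j^2/(Ab)^2\le C$. Hence $B\le C$.

It remains to verify condition C1. If $x>2b$, the interval of length $\ell=c\min(h(x),\sqrt\tau)$ running from $x$ toward the center of its cell contains at most one point of $S$. Let $x'$ be the midpoint of an open half that misses $S$, and take $g=\ell/4$. If $|x|\le2b$, take $x'=x-3b$ and $g=b$. If $x<-2b$, take $x'=x+b$ and $g=b$.

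In each case (i) and (ii) hold, and the left side of (iii) is at most $Cr_j/A$. So condition C1 holds for a large fixed $A$. Lemma 2 gives $\log n_S(\tau)=O(K\log(1/\tau))$, which proves (3).

EXAMPLE (Arbitrary sets). Suppose that $S\subseteq[-1,1]$ is compact and $N_\tau(S)=\tau^{-\beta+o(1)}$ with $\beta>0$. Theorem 3 gives

$$\rho_n(S)=(\log n)^{-1/\beta+o(1)}.$$

If $S$ also has box dimension $d$, then

$$\frac2d-1\le\frac1\beta\le\frac2d.$$

The right inequality comes from 1-blocks. For the left, an optimal family of $k$-blocks contains $N_\tau$ nonoverlapping intervals of length $\sqrt{\tau/k}$ that meet $S$. Since $k\le N_\tau$, this yields $N_\tau\le(N_\tau/\tau)^{d/2+o(1)}$. Cantor sets attain the right inequality. Power sequences, for which $d=1/(1+a)$, attain the left.

**4. The $\sqrt n$ rate.** We now allow $S$ to be any nonempty closed subset of $\mathbb R$. Define

$$\Delta(S)=\inf\{z-x:\ x<y<z\text{ in }S\},$$

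with $\inf\emptyset=\infty$.

THEOREM 4. (a) *If $\Delta(S)\ge\delta>0$, then for each $n$ there is an estimator with $P(|\hat\theta-\theta|\ge C(\delta)/\sqrt n)\le1/8$ throughout* (1).

(b) *If $\Delta(S)=0$, then $\sqrt n\,\rho_n(S)\to\infty$.*

PROOF. (a) Constants here depend only on $\delta$. Call a real entire function *regular* if its exponential type and its supremum norm on $\mathbb R$ are bounded by such constants. By Bernstein's inequality, its derivatives are regular too.

We can prescribe bounded values and first derivatives of a regular function on any set $E$ whose points are at least $\eta=\eta(\delta)>0$ apart. To see this, consider

$$f(x)=\sum_{y\in E}\big(\alpha_y+\beta_yR(x-y)\big)\left(\frac{\sin R(x-y)}{R(x-y)}\right)^4.$$

On bounded sequences, the map $(\alpha_y,\beta_y)\mapsto(f(y),f'(y)/R)$ differs from the identity by $O((R\eta)^{-3})$. It is therefore invertible for large $R$.

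Assign the points of $S$ alternately to $S_1$ and $S_2$. Each of these sets is $\delta$-separated. Choose regular $f_i$ with $f_i=0$ and $f_i'=1$ on $S_i$. Then $f_1f_2$ vanishes on $S$. On $S_1$ we have $(f_1f_2)''=2f_2'+f_1''f_2$, and symmetrically on $S_2$. For a small $\eta<\delta$, it follows that $(f_1f_2)''\ge1$ at each point of $S$ within $\eta$ of another.

Let $S_0$ consist of the remaining points. Choose a regular $g_1$ that vanishes on $S_1\cup S_0$ and has derivative 1 on $S_0$. Choose a regular $g_2$ that vanishes on $S_2\setminus S_0$ and equals 1 on $S_0$. For large $C$, the function $u=f_1f_2+C(g_1g_2)^2$ satisfies $u=0$ and $u''\ge1$ on $S$.

Taylor expansion gives $H_tu\ge t/4$ on $S$ for $0\le t\le t_0$, where $t_0>0$ depends only on $\delta$. It also gives $u(y+x)+u(y-x)\ge x^2-Cx^4$ for $y\in S$, so $H_t(u^2)\ge c$ on $S$ for $t_0\le t\le1$. Hence, for a large $C'$, the function $U=u+C'u^2$ satisfies

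$$U=0\ \text{ and }\ H_tU\ge t/4\ \text{ on }S,\qquad0\le t\le1.$$

For $1\le s\le2$, let $T_n(s)=n^{-1}\sum_iH_{-s}U(X_i)$. By (5), its mean is zero at $s=\theta$ and at least $(\theta-s)/4$ for $s<\theta$. The summands and their $s$-derivatives are uniformly bounded. Bounding a function by its value at 1 and the integral of its derivative gives $E\sup_s|T_n-ET_n|\le C/\sqrt n$.

With probability at least $7/8$, this supremum is at most $\varepsilon=8C/\sqrt n$. Let $\hat\theta$ be the least $s$ with $T_n(s)\le\varepsilon$, or 2 if there is none. On that event, $0\le\theta-\hat\theta\le8\varepsilon$.

(b) Take $x<y<z$ in $S$ with $d=z-x\le1$, and translate so that $y=0$. When $2\tau\le|x|z$, there is a $G$ on these three points with mean zero and variance $2\tau$. Its moments satisfy $|m_j|\le2\tau d^{j-2}$ for $j\ge3$.

Let $m_j'$ be the moments of $N(0,2\tau)$. The $N(0,1+2\tau)$ density is at least $2^{-1/2}$ times the standard normal density. Expansion in Hermite polynomials therefore gives

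$$\chi^2\big(P_{1,G},N(0,1+2\tau)\big)\le\sqrt2\sum_{j\ge3}\frac{(m_j-m_j')^2}{j!}\le C\tau^2d^2,$$

with $C$ absolute. Both distributions belong to (1), so $n_S(\tau)\ge c/(\tau d)^2$ for all small $\tau$. Since $d$ can be arbitrarily small, $\tau^2n_S(\tau)\to\infty$. □

Among any three points of $\mathbb Z\cup\sqrt2\,\mathbb Z$, two lie in the same lattice, so $\Delta\ge1$. Adding $\sqrt3\,\mathbb Z$ makes $\Delta=0$, by Dirichlet's theorem on simultaneous approximation. This proves the last example of Section 1.

Theorem 4 also shows that, in the normal case, a limit point by itself forces no particular loss beyond the one found by Ishwaran.

COROLLARY 5. *For every sequence $a_n\to\infty$, there is a countably infinite compact $S\subseteq[0,1]$ with $\rho_n(S)\le a_n/\sqrt n$ for all large $n$.*

PROOF. Let $y_1=1$. Given $y_j$, choose $0<y_{j+1}\le y_j/2$ so small that $a_n\ge C(y_j)$ whenever $n\ge n_j=1/(16y_{j+1}^2)$, where $C(\cdot)$ comes from Theorem 4(a). Put $S=\{0,y_1,y_2,\dots\}$ and $S^{(j)}=\{0,y_1,\dots,y_{j+1}\}$. Then $\Delta(S^{(j)})\ge y_j$.

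For $n_j\le n<n_{j+1}$, use the estimator for $S^{(j)}$. By Pinsker's inequality, moving the mass of $S\setminus S^{(j)}$ to 0 changes the distribution of the sample by at most $\sqrt n\,y_{j+2}/2\le1/8$ in total variation. The error is thus less than $a_n/\sqrt n$ with probability at least $3/4$. □

## APPENDIX

PROOF OF LEMMA 1. Rescale so that $\tau=1$, and hence $s\ge1$. Take $J$ disjoint $k$-blocks attaining $N_1(S\cap[y-s,y+s])$. Let $k_0$ be a large absolute constant. Every $k$-block contains a 1-block, so at the cost of a factor $k_0$ we may assume that $k=1$ or $k\ge k_0$. Put $\ell=\sqrt k$. The blocks lie in $[y-2s,y+2s]$, so $J\ell\le4s$.

When $k=1$, set $h=1$ and let $\varepsilon\le1/16$ be a small absolute constant. When $k\ge k_0$, set $\varepsilon=1/16$ and $h=\eta\ell$, where $\eta$ is a small absolute constant and $k_0\ge\eta^{-2}$. In both cases $h\ge1$.

Suppose that the left side of (6) is at most $c_1Jk$, where $c_1$ will be chosen after all the other constants. We find a point of $S$ where $H_2u>0$, contrary to hypothesis.

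*Choice of the point.* Reflect each zero $z$ of $u$ into the closed lower half-plane, obtaining $z^*$. Let $u^*$ have these zeros and the same leading coefficient as $u$. Then $|u|\le|u^*|$ in the upper half-plane, with equality on $\mathbb R$. Put

$$F(w)=\sum_z\frac1{w-z^*}.$$

For $x$ in a block, the zeros with $|z-y|>4s$ contribute at most $2c_1Jk/s\le8c_1\ell$ to $|F(x+ih)|$.

There are at most $4c_1Jk$ other zeros. The imaginary part of their contribution is a sum of Poisson kernels, with $L^1(dx)$ norm at most $4\pi c_1Jk$. Up to sign, the real part is its Hilbert transform. We use Kolmogorov's inequality $|\{|\tilde f|>\lambda\}|\le C\|f\|_1/\lambda$ for the Hilbert transform $\tilde f$ [Garnett (1981), Chapter III]. It shows that this contribution has modulus at most $\varepsilon h/2$ outside a set of measure $Cc_1Jk/(\varepsilon h)$.

The middle thirds of the blocks have total length $J\ell/3$. For small $c_1$, one of them therefore contains an $x$ such that

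$$|F(w)|\le\varepsilon h,\qquad w=x+ih.$$

Taking imaginary parts gives $\sum_z|w-z^*|^{-2}\le\varepsilon$. Some point of $S$ lies within $1/\ell$ of $x$. Translate that point to 0, so that $|x|\le1$ and $|w|\le2h$.

Let $A=|u^*(w)|>0$. Then

$$|u^*(\zeta)|=A\prod_z|1+v_z|,\qquad v_z=\frac{\zeta-w}{w-z^*}. \tag{9}$$

The inequality $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$ now gives

$$|u^*(\zeta)|\le A\exp\big(\varepsilon h|\zeta-w|+\varepsilon|\zeta-w|^2/2\big)\le A\exp(h^2+|\zeta|^2/8).$$

The last bound also holds for $u$, by symmetry about the real axis. Put $f(\zeta)=u(\zeta)e^{-\zeta^2/4}$ and $f^*(\zeta)=u^*(\zeta)e^{-\zeta^2/4}$. We have

$$|f(a+ib)|,\ |f^*(a+ib)|\le A\exp(h^2-a^2/8+3b^2/8). \tag{10}$$

Since $H_2u(0)=(4\pi)^{-1/2}\int_{\mathbb R}f$, it suffices to show that $\int f>0$.

*The case $k=1$.* Fix $T$. For $\zeta\in[-T,T]$, both $\sum v_z$ and $\sum|v_z|^2$ are $O_T(\varepsilon)$. By (9), $|u|\ge A/2$ there when $\varepsilon$ is small, and the sign is positive because $u(0)>0$. By (10), the integral of $|f|$ outside $[-T,T]$ is at most $eA\int_{|a|>T}e^{-a^2/8}\,da$. Choosing $T$ large and then $\varepsilon$ small gives $\int f>0$.

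*The case $k\ge k_0$.* The constants $C$ in this part do not depend on $\eta$. Define

$$I(b)=\int|f(a+ib)|\,da,\qquad I^*(b)=\int|f^*(a+ib)|\,da.$$

Both are log-convex, by the three-lines theorem. By (10), both are at most $Ae^{Ch^2}$ for $|b|\le3h$.

We have $|f^*(w)|\ge A$. The mean value inequality on the disc of radius $1/2$ about $w$ gives $I^*(b)\ge A/2$ for some $b\in[h/2,3h/2]$. Log-convexity on $[0,3h]$ then implies

$$I(0)=I^*(0)\ge Ae^{-Ch^2}. \tag{11}$$

Log-convexity of $I$ between 0 and $\pm h$ now yields $I(b)\le I(0)e^{Ch|b|}$ for $|b|\le h$. Cauchy's formula on circles of radius $1/h$ gives $\int|f'|\le ChI(0)$.

In the block containing $x$, each of the $k$ subintervals has length $1/\ell$ and contains a point where $f>0$. The negative part $f^-$ therefore satisfies

$$\int_{\text{block}}f^-\le\frac1\ell\int|f'|\le C\eta I(0).$$

For $k_0\ge12$ this block contains $[-\ell/4,\ell/4]$. By (10) and (11), the integral of $|f|$ outside it is at most

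$$CI(0)\exp\big((C\eta^2-1/128)\ell^2\big).$$

Choose $\eta$ small and then $k_0$ large. We obtain $\int f^-<I(0)/2$, so $\int f>0$. This proves (6). The degree bound follows by taking $s$ large. □

PROOF OF LEMMA 2. Consider $P_{\theta,G}$ and $P_{\theta+t,G'}$ in (1), with $\tau\le t\le1$. Let $\nu$ be the density of $G'*N(0,t)$. The main task is to construct a real polynomial $u$ of degree at most $4M$ such that

$$u\le0\text{ on }S,\qquad\max_{[-1,1]}|u|\le M^{CM},\qquad\int u\nu\ge e^{-CW}. \tag{12}$$

Note that (iii) implies $r_j\ge2C_0B\sqrt\tau$ and $D\le r_j/(C_0B)$.

*Selection of a cell.* Let $\Omega=\bigcup I_j$, and put

$$\Pi(x)=\prod_{a\in\partial\Omega}(x-a),\qquad\tilde\Pi(x)=\prod_{a\in\partial\Omega}\big((x-a)^2+\tau\big)^{1/2}.$$

Then $\Pi\le0$ on $\Omega$, $\Pi>0$ elsewhere, and $|\Pi|\le\tilde\Pi$. Because $\partial\Omega\subseteq\sqrt\tau\,\mathbb Z$, we also have $|\Pi|\ge c\tilde\Pi$ at distance at least $\sqrt\tau/4$ from $\partial\Omega$.

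For integers $0\le e_j\le k_j$, set

$$q(x)=\prod_j\big((x-c_j)^2+r_j^2\big)^{e_j},\qquad\Psi=\tilde\Pi q\nu,\qquad\psi=\log\Psi.$$

The function $\nu(x)e^{x^2/(2t)}$ is log-convex, and $(\log(x^2+r^2))''\ge-2/(x^2+r^2)$. Therefore

$$\psi''\ge-(4+2B+1)/\tau\ge-\kappa,\qquad\kappa=7B/\tau. \tag{13}$$

Start with all $e_j=0$. Choose a maximizer $x_0$ of $\Psi$ on $\Omega$ and a cell $I_j$ containing it. If $e_j<k_j$, increase $e_j$ by one and repeat. After at most $M$ increases, the chosen cell has $e_j=k_j$. Write $c_*$ for its center, $r$ for its radius and $k=r^2/\tau$.

We claim that

$$\Psi(x_0)\ge e^{-CW}. \tag{14}$$

Some $y\in S$ has $G'([y-\sqrt\tau,y+\sqrt\tau])\ge\sqrt\tau/3$, so that $\nu(y)\ge c\sqrt\tau$. With $d_j=\min(1,r_j+|y-c_j|)$, we have

$$q(y)\ge\prod_j(d_j^2/2)^{k_j},\qquad\tilde\Pi(y)\ge\prod_j\frac{d_j^2}{9k_j}.$$

Since $\Psi(x_0)\ge\Psi(y)$, this proves (14).

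*Kernels.* Say that a function has *order* $l$ if it is a real polynomial of degree at most $2l$ divided by $(r^2+(x-c_*)^2)^l$. Orders add under multiplication. Let $w(x)=r^2/(r^2+(x-c_*)^2)$. If $T$ has order less than $k$, then

$$u=\Pi qwT$$

is a polynomial of degree at most $4M$, and

$$\int u\nu=\int(\Pi/\tilde\Pi)\,\Psi wT. \tag{15}$$

We will concentrate $T$ near a point $x_1$ with $|x_1-c_*|\le2r$. Put

$$\xi(x)=|x-x_1|\sqrt{w(x)w(x_1)},\qquad\delta(x)=\min(|x-x_1|,r).$$

Then $\xi^2$ has order 1 and $\delta/8\le\xi\le\delta$.

The Fejér polynomial $F_l$, of degree $l-1$, is defined by $F_l(\sin^2\alpha)=(\sin l\alpha/(l\sin\alpha))^2$. On $[0,1]$ it satisfies $0\le F_l(v)\le\min(1,1/(l^2v))$, and Markov's inequality for the derivative gives $F_l(v)\ge1-l^2v$. For $0<d\le r$, define $Q_d=F_l(\xi^2/r^2)$ with $l=\lceil32r/d\rceil$. Its order is less than $32r/d$, and

$$0\le Q_d\le\min\Big(1,\frac{d^2}{16\delta^2}\Big),\qquad Q_d(x)\ge1-\Big(\frac{33|x-x_1|}{d}\Big)^2. \tag{16}$$

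Since $w\le1$ and $\int w=\pi r$, we also have, for $0<\gamma\le r$,

$$\int_{|x-x_1|\ge\gamma}w\,(\gamma/\delta)^2\,dx\le6\gamma. \tag{17}$$

*First case: $\operatorname{dist}(x_0,\partial\Omega)\le2\sqrt\tau$.* Let $a$ be a nearest point of $\partial\Omega$. Let $x_1$ lie outside $\Omega$ at distance $\gamma=\sqrt\tau/2$ from $a$, so that $\operatorname{dist}(x_1,\Omega)=\gamma$. Either $\psi'(x_0)=0$, or $x_0=a$ and the outward derivative is nonnegative. In both situations (13) gives

$$\Psi(x)\ge e^{-32B}\Psi(x_0)\quad\text{for }|x-x_1|\le\gamma/2.$$

Take $T=Q_\gamma^m$. Then $u\le0$ on $\Omega$ and $u\ge0$ elsewhere. By (16), $T\ge1/2$ for $|x-x_1|\le\gamma/(100m)$, while $T\le16^{-m}(\gamma/\delta)^2$ on $\Omega$. From (15) and (17),

$$\int u\nu\ge\gamma\Psi(x_0)\big(ce^{-32B}/m-6\cdot16^{-m}\big).$$

For $m=\lceil CB\rceil$, the second term is at most half the first. The order of $T$ is less than $32mr/\gamma$, which is less than $k$ when $C_0$ is large.

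*Second case: $\operatorname{dist}(x_0,\partial\Omega)>2\sqrt\tau$.* Now $\psi'(x_0)=0$. Apply condition C1 at $x_0$ and let $x_1=x'$. By symmetry, assume that $x_1=x_0+D$. By (ii), $[x_0,x_0+4D]\subseteq\Omega$. It follows that $[x_0,x_0+2D]$ is at distance at least $\sqrt\tau$ from $\partial\Omega$.

The function $\psi(x)-\psi(x_0)+\kappa(x-x_0)^2/2$ is convex. It vanishes together with its derivative at $x_0$, and is at most $8\kappa D^2$ at $x_0+4D$. Its derivative therefore lies between 0 and $4\kappa D$ on $[x_0,x_0+2D]$. On that interval we conclude that $|\psi'|\le\lambda$, where $\lambda=4\kappa D$. Also $\psi(x_1)\ge\psi(x_0)-\kappa D^2/2$. Since $x_0$ is a maximizer,

$$\Psi(x)\le\Psi(x_1)\exp\big(\lambda\min(|x-x_1|,D)\big),\qquad x\in\Omega. \tag{18}$$

Put $\gamma=g/8$, $\mu_i=\lceil2^i\lambda\gamma\rceil$ and $m=\mu_0+m_*$, where $m_*\ge2$ is a large absolute integer. Take

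$$T=\Big(\frac{\xi^2}{\gamma^2}-1\Big)Q_\gamma^m\prod_{i\ge0:\ 2^i\gamma\le D}Q_{2^i\gamma}^{\mu_i}.$$

By (iii), its order is at most

$$1+32r\Big(\frac m\gamma+\sum_i\frac{\mu_i}{2^i\gamma}\Big)\le Cr\Big(\lambda\log\frac{eD}g+\frac1g\Big)\le\frac{Ck}{C_0}.$$

This is less than $k$ when $C_0$ is large.

We have $T\ge0$ for $|x-x_1|\ge g$, a region containing both $S$ and the complement of $\Omega$. Hence $u\le0$ on $S$ and $u\ge0$ outside $\Omega$. Also $T\le0$, and so $u\ge0$, for $|x-x_1|\le\gamma$.

For any other $x\in\Omega$, choose $i$ with $2^i\gamma\le\min(|x-x_1|,D)<2^{i+1}\gamma$. The $i$th factor of the product is at most $16^{-\mu_i}\le\exp(-2^{i+1}\lambda\gamma)$, which cancels the growth permitted by (18). Consequently

$$\Psi|T|\le\Psi(x_1)\,16^{-m}(\gamma/\delta)^2$$

at such points. By (17), the negative part of the integrand in (15) has integral at most $6\gamma16^{-m}\Psi(x_1)$.

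For $|x-x_1|\le\gamma/(100m)$, the bounds (16) and $\mu_i\le2^im$ give $T\le-1/2$. At these points $\Psi\ge\Psi(x_1)/2$, because $\lambda\gamma\le m$. They contribute at least $c\gamma\Psi(x_1)/m$ to (15). For large $m_*$, therefore,

$$\int u\nu\ge\frac{c\gamma}{m}\,e^{-\kappa D^2/2}\Psi(x_0).$$

*Verification of* (12). In both cases $mr/\gamma<k$. This gives $\gamma/m\ge\sqrt\tau/k$ and $|T|\le k^2$ on $\mathbb R$. For large $C_0$, both $32B$ and $\kappa D^2/2$ are at most $k$. With (14), this yields $\int u\nu\ge e^{-CW}$. Each cell meets $[-1,1]$ and has radius at most $\sqrt M$, so $|\Pi|q\le M^{CM}$ on $[-1,1]$. Thus (12) holds.

*The estimator.* Bernstein's growth bound for polynomials gives $|u(\zeta)|\le M^{CM}(1+2|\zeta|)^{4M}$ on $\mathbb C$. Gaussian moment bounds then show that $v=H_{-\theta}u$ has second moment at most $M^{CM}$ under every distribution in (1).

Let $f_0$ and $f_1$ be the densities of $P_{\theta,G}$ and $P_{\theta+t,G'}$. By (5), (12) and the Cauchy–Schwarz inequality,

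$$e^{-CW}\le\int u\nu-\int u\,dG=\int v(f_1-f_0)\le M^{CM}\|f_1-f_0\|_1^{1/2}.$$

Let $d$ be the uniform distance between the two distribution functions. Integration by parts gives $\|f_1-f_0\|_2^2\le2d$. Both distributions have second moment at most 3, so splitting the integral at $|x|=d^{-1/5}$ gives $\|f_1-f_0\|_1\le8d^{2/5}$. Hence $d\ge d_0=e^{-CW}$ for any two members of (1) whose values of $\theta$ differ by at least $\tau$.

Fix a countable subfamily of (1) that is dense for the uniform distance. Select its first member within $d_0/2$ of the empirical distribution function and report that member's value of $\theta$, or 1 if there is none. The error is less than $\tau$ whenever the empirical distribution function is at distance less than $d_0/2$ from the true one. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), this fails with probability at most $C\exp(-nd_0^2/2)$. Therefore $n_S(\tau)\le Cd_0^{-2}$. □
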